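# Instance Adaptivity in Multi-class Classification: What Losses Cannot Do and a Stop-Gradient Can

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-class linear classification in which every instance has its own unknown softmax temperature and its own unknown rate of uniform label noise. With Gaussian features, an oracle that sees these noise levels reaches accuracy $\varepsilon$ from $\Theta(d/\varepsilon^2)$ samples. We call a method *instance-adaptive* if it matches the oracle without seeing them. We prove three results.

1. No loss function is adaptive unless $K$ is polynomial in $1/\varepsilon$. For $K=\varepsilon^{-o(1)}$, a single distribution forces every measurable loss to use at least $\varepsilon^{-9/4+o(1)}$ samples to choose between two predictors.
2. A symmetric loss with a stop-gradient is adaptive, in polynomial time, once $K\gtrsim\log(1/\varepsilon)/\log\log(1/\varepsilon)$.
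3. This threshold is optimal. We determine the minimax sample complexity for every $K$, up to a factor $e^{O(K)}$.

## 1 Introduction

Labels are more reliable on some instances than on others, yet most robust losses use one level of robustness for the whole dataset. Zhu, Ying and Yang (2023) asked whether a loss can instead adjust to the uncertainty of each label. They proposed the ALDR-KL loss, which gives each instance its own temperature. They studied its top-$k$ consistency for all $k$ and supported its adaptivity by experiments.

We give their question its usual statistical meaning: *can a loss function learn as fast as an oracle that knows the noise level of every instance?* Write $L=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Our contributions are as follows.

- **An impossibility theorem for all losses (Theorem 1).** It assumes no convexity, continuity or integrability. It covers cross-entropy (CE), LDR-KL, ALDR-KL and every symmetric loss.
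- **An adaptive algorithm (Theorem 2).** Holding the scores fixed in one place during differentiation reduces the required number of classes from polynomial in $1/\varepsilon$ to $O(L)$. The guarantee holds for a general class of features.
- **The price of adaptivity (Theorem 3).** For fixed $K$, the sample complexity is of order $d/(\varepsilon^3\log^{K-2}(1/\varepsilon))$. For $K\sim\gamma L$, it is $d\,\varepsilon^{-\max(3-\gamma,2)+o(1)}$.

| Method (Gaussian features) | Classes needed for the oracle rate |
|---|---|
| Oracle | $K\ge2$ |
| Best loss function | $K=\varepsilon^{-\Theta(1)}$ |
| Projected unhinged loss with stop-gradient | $K\ge CL$ suffices |
| Any estimator | $K\ge(1-o(1))L$ is necessary |

## 2 Related Work

**Robust loss functions.** A loss is symmetric if its sum over the labels is constant. Such losses tolerate uniform noise (Ghosh et al., 2017), and the unhinged loss is the linear example (van Rooyen et al., 2015). Menon et al. (2016) relate clean and noisy regret under binary instance-dependent noise. Collier et al. (2020) fit a model of input-dependent noise. These works do not compare rates with an oracle.

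**Discrete choice.** Manski's (1975) maximum score estimator allows arbitrary heteroskedasticity and converges at the cube-root rate (Kim and Pollard, 1990). Mukherjee et al. (2019) prove the minimax rate $(d/n)^{1/3}$ for two alternatives and give upper bounds for more. The faster rates of Horowitz (1992) and Yan and Yoo (2019) need smoothness in the instance, which we do not assume. At $K=2$, Theorem 3 gives the known cube-root rate. Its dependence on $K$ is, to our knowledge, new.

**Losses and estimating equations.** Projecting away nuisance directions, exactly or approximately, is the idea of functional differencing (Bonhomme, 2012; Dhaene and Weidner, 2023). Our update applies that idea across classes, and also resembles the Isotron (Kalai and Sastry, 2009). Dimitriadis et al. (2020), building on Osband's principle, show that estimating equations without antiderivatives can have smaller asymptotic variance than every consistent loss. Theorem 1 uses an obstruction of this kind to separate the *rates*, even when biased losses are allowed.

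## 3 Instance Adaptivity

**Notations.** Let $\sigma$ be the softmax map, $e_y$ a standard basis vector, and $\mathbf 1$ the all-ones vector. Scalar functions act on vectors coordinatewise. Throughout, $K,d\ge2$ and $\varepsilon\le1/100$. Unless stated otherwise, $c,C$ are positive constants that depend at most on the parameter $\kappa$ below. All proofs are in the appendix.

### 3.1 The Model

An instance is a matrix $\Phi\in\mathbb R^{K\times d}$, whose row $\phi_l$ is the joint feature vector of the input and class $l$. The true scores are $f^*=\Phi\theta^*$, where $\|\theta^*\|=1$. We always assume $\mathbb E\exp(\langle\phi_l,v\rangle^2/4)\le2$ for all $l$ and all unit $v$. The design is *Gaussian* if the entries of $\Phi$ are independent $N(0,1)$.

**Definition 1.** A *noise rule* is any conditional law of $(\beta,\rho)\in[0,2]\times[0,1]$ given $\Phi$. The label is drawn from
$$(1-\rho)\,\sigma(\beta f^*)+\rho\,\mathbf 1/K .$$
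The rule is *moderate* if always $\beta\ge1$ and $\rho\le1/2$. We put $\alpha=\mathbb E[(1-\rho)\beta\mid\Phi]$.

Here $1/\beta$ is the temperature of the instance. The learner sees independent pairs $(\Phi,y)$, and the oracle also sees $(\beta,\rho)$. Under every rule, $f^*$ is top-$k$ Bayes optimal for all $k$. We measure accuracy by $\|\theta-\theta^*\|$, for the following reason.

**Lemma 1.** For unit $\theta$ and every $k$, the excess top-$k$ error of $\Phi\theta$ is at most $C\|\theta-\theta^*\|$. For a Gaussian design and a moderate rule, its average over $k\in[K]$ is $\Theta(\|\theta-\theta^*\|^2)$.

### 3.2 Consistency

A *loss function* is a measurable map $\psi:\mathbb R^K\times[K]\to\mathbb R$. ALDR-KL is one, since its temperature is maximized out. Like CE and LDR-KL, it is Lipschitz in the scores.

**Proposition 1.** Let the design be Gaussian. Let $\psi$ be Lipschitz, with $\psi(\cdot,y)-\psi(\cdot,y')$ non-constant for some $y,y'$. Under some moderate rule, $\theta^*$ does not minimize the population risk on the unit sphere.

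**Remark.** Discontinuous losses can be consistent. Consider Manski's rank loss
$$\psi(f,y)=\sum_{l\ne y}\Big(\mathbb I[f_l>f_y]+\tfrac12\mathbb I[f_l=f_y]\Big).$$
By identity (4) below, each excess top-$k$ error is at most twice its excess risk. This loss is also non-negative and symmetric, so it is a counterexample to Theorem 3 of Zhu et al. as stated. The real obstruction concerns rates.

### 3.3 The Limits of Loss Functions

**Theorem 1.** For every $\eta\in(0,1/4)$ there is $c_\eta>0$ such that the following holds for all large integers $N$. Let $\delta=\pi/(2N)$ and $K\le\delta^{-c_\eta}$. Let the design be Gaussian, and let $\theta'$ be a unit vector at angle $\delta$ from $\theta^*$.

There is a moderate noise rule such that, for **every** loss function $\psi$ and every $n\le\delta^{-9/4+\eta}$,
$$\Pr\Big[\sum_{i=1}^n\psi(\Phi_i\theta',y_i)\le\sum_{i=1}^n\psi(\Phi_i\theta^*,y_i)\Big]\ge\frac1{20}.$$

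**Remark.** Empirical risk minimization therefore cannot reliably single out $\theta^*$ in any class containing both predictors. The loss may depend on $n$, $\delta$ and even the noise rule. In contrast, when $K\ge CL$ with $\varepsilon=\delta/4$, Algorithm 1 below, run in the plane of the two predictors, identifies $\theta^*$ with probability $0.99$ from $O(\delta^{-2})$ samples.

A polynomial restriction on $K$ is necessary.

**Proposition 2.** Take a Gaussian design, a moderate rule and $K\ge C/\varepsilon^2$. With $Cd/\varepsilon^2$ samples, the empirical minimizer on the unit sphere of the unhinged loss $\frac1K\sum_lf_l-f_y$ is within $\varepsilon$ of $\theta^*$ with probability at least $0.99$.

### 3.4 The Projected Unhinged Loss

Divide $[-T,T)$ into cells of length $h$ and fix an *order* $m\ge1$. Given $u\in\mathbb R^K$, group the labels $l$ by the cell that contains $u_l$. Define a block-diagonal orthogonal projection $P(u)$ as follows. On each group, it takes the residual of a least-squares fit by a polynomial in $u_l$ of degree less than $m$. It is zero on labels outside all cells. Set
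$$\psi(f,y\mid u)=-[P(u)f]_y .$$
This loss is linear in $f$. It is symmetric because $P(u)\mathbf 1=0$. With one group and $m=1$ it is the unhinged loss, which is LDR-KL at $\lambda=\infty$ with zero margin.

We take $u$ to be the current scores but do not differentiate through $u$. This is the stop-gradient. The update direction is
$$g(\theta)=\Phi^\top P(\Phi\theta)\,e_y .$$
By *SGD on $\mathcal C$* we mean the iteration $\theta\leftarrow\mathrm{Proj}_{\mathcal C}(\theta+g(\theta)/(\mu t))$, with a fresh sample at each step $t$.

> **Algorithm 1.** The constants $R,T,h,\mu,c,C$ depend only on $\kappa$. Let $n=\lceil Cd/\varepsilon^2\rceil$ and $r=c/\sqrt{\log 3K}$.
> 1. Let $\theta_0$ be the normalized average of $\phi_y-\frac1K\sum_l\phi_l$ over $n$ samples. Put $\mathcal C=\{\theta:\langle\theta,\theta_0\rangle=1,\ \|\theta\|\le R\}$.
> 2. Run $n$ steps of SGD on $\mathcal C$ with order $1$ and cell length $c\max(r,\varepsilon)$. Call the result $\theta_1$.
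> 3. If $r>\varepsilon$, run $n$ steps of SGD on $\mathcal C\cap\{\|\theta-\theta_1\|\le r\}$. Use cell length $h$ and the least order $m$ with $m!\ge C/\varepsilon$.
> 4. Return the last iterate, normalized.

The algorithm needs the scores of a wrong parameter to be more than a simple transformation of the true scores.

**Definition 2.** The problem is *$(\kappa,M)$-diverse* if, for every $\theta\ne0$ and every linear space $\mathcal F$ of measurable functions $\mathbb R\to\mathbb R$ of dimension at most $M$,
$$\mathbb E\Big[\alpha\min_{F\in\mathcal F}\|f^*-F(\Phi\theta)\|^2\Big]\ge\kappa K\,\mathrm{dist}(\theta^*,\mathrm{span}\,\theta)^2 .$$

**Theorem 2.** Suppose the problem is $(\kappa,M)$-diverse with $M\ge C(L+\log K)$. Algorithm 1 uses $O(d/\varepsilon^2)$ samples and $\mathrm{poly}(d,K,1/\varepsilon)$ arithmetic operations. With probability at least $0.99$, its output is within $\varepsilon$ of $\theta^*$.

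**Proposition 3.** Let the rule be moderate, and let the rows of $\Phi$ be independent given a latent variable $W$. Suppose that, for all $l$ and all orthonormal $\theta,v$,
$$\mathbb E\,\mathrm{Var}(\langle\phi_l,v\rangle\mid W,\langle\phi_l,\theta\rangle)\ge4\kappa .$$
Then the problem is $(\kappa,cK)$-diverse. Hence Theorem 2 applies whenever $K\ge CL$.

**Remark.** This covers the Gaussian design. It also covers arbitrarily dependent sub-Gaussian features after an independent Gaussian perturbation of fixed size.

### 3.5 The Price of Adaptivity

For the Gaussian design, let $n^*$ be the least sample size at which some estimator is within $\varepsilon$ of $\theta^*$ with probability at least $0.99$, for every $\theta^*$ and every moderate rule. For independent $U_i$ uniform on $[0,1]$, put
$$p_K(t)=\Pr[U_1\cdots U_{K-1}\le t].$$

**Theorem 3.** For every $K\ge2$, the oracle's sample complexity is $\Theta(d/\varepsilon^2)$, while
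$$e^{-CK}\frac{d}{\varepsilon^2\,p_K(K!\,\varepsilon)}\ \le\ n^*\ \le\ e^{CK}\frac{d}{\varepsilon^2\,p_K(K!\,\varepsilon)}.$$
Moreover, as $\varepsilon\to0$:

- (a) For fixed $K$, $n^*=\Theta_K\big(d/(\varepsilon^3\log^{K-2}(1/\varepsilon))\big)$.
- (b) For $K=(\gamma+o(1))L$ with $\gamma\ge0$, $n^*=d\,\varepsilon^{-\max(3-\gamma,2)+o(1)}$.
- (c) For $K\ge CL$, $n^*=\Theta(d/\varepsilon^2)$.

## 4 Conclusions

Instance adaptivity becomes possible at about $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ classes. A stop-gradient reaches this threshold, whereas loss functions need polynomially many classes.

We do not know whether the exponent $9/4$ is optimal. Theorem 2 concerns parameters shared across classes, and does not give the oracle rate for unconstrained per-class weight vectors.

## References

- Bonhomme (2012). Functional differencing. *Econometrica*.
- Collier, Mustafa, Kokiopoulou, Jenatton, Berent (2020). arXiv:2003.06778.
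- Dhaene, Weidner (2023). Approximate functional differencing. arXiv:2301.13736.
- Dimitriadis, Fissler, Ziegel (2020). The efficiency gap. arXiv:2010.14146.
- Ghosh, Kumar, Sastry (2017). arXiv:1712.09482.
- Horowitz (1992). A smoothed maximum score estimator for the binary response model. *Econometrica*.
- Kalai, Sastry (2009). The Isotron algorithm. *COLT*.
- Kim, Pollard (1990). Cube root asymptotics. *Annals of Statistics*.
- Manski (1975). Maximum score estimation of the stochastic utility model of choice. *J. Econometrics*.
- Menon, van Rooyen, Natarajan (2016). arXiv:1605.00751.
- Mukherjee, Banerjee, Ritov (2019). arXiv:1903.10063.
- van Rooyen, Menon, Williamson (2015). arXiv:1505.07634.
- Yan, Yoo (2019). Semiparametric estimation of the random utility model with rank-ordered choice data. *J. Econometrics*.
- Zhu, Ying, Yang (2023). Label distributionally robust losses for multi-class classification. *ICML*; arXiv:2112.14869.

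# Appendix

## A Preliminaries

The conditional label law is $q=G(f^*)/K$, where
$$G(t)=\mathbb E\big[(1-\rho)e^{\beta t}/Z_\beta+\rho\mid\Phi\big],\qquad Z_\beta=\tfrac1K\textstyle\sum_le^{\beta f^*_l}.$$
Let $Z=\frac1K\sum_le^{2|f^*_l|}$. Then $1/Z\le Z_\beta\le Z$, so
$$G(t)\le Ze^{2|t|},\qquad \frac{\alpha e^{-2|t|}}Z\le G'(t)\le2Ze^{2|t|},\qquad 0\le G^{(j+1)}\le2^jG'. \tag{1}$$
In particular, $G'(t+s)\le e^{2|s|}G'(t)$.

We use three moment bounds, together with Hölder's inequality, without further comment:

- For bounded $v$, each fixed moment of $Z$ and of $e^{|\langle\phi_l,v\rangle|}$ is $O(1)$.
- $\mathbb E\|\phi_l\|^4\le Cd^2$.
- If $\|v\|\le C/\sqrt{\log3K}$, each fixed moment of $e^{\|\Phi v\|_\infty}$ is $O(1)$.

For $w\ge0$, the Cauchy–Schwarz inequality gives, with $0/0=0$,
$$\mathbb E[wX^2]\ge\frac{(\mathbb E[\alpha X^2])^2}{\mathbb E[\alpha^2X^2/w]}. \tag{2}$$

**Lemma 2.** Let $\mathcal C$ be closed and convex, and let $\theta^\dagger\in\mathcal C$. Suppose that on $\mathcal C$,
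$$\langle\theta^\dagger-\theta,\mathbb Eg(\theta)\rangle\ge\mu(\|\theta^\dagger-\theta\|^2-b^2),\qquad \mathbb E\|g(\theta)\|^2\le V.$$
After $n$ steps of SGD, the mean squared distance to $\theta^\dagger$ is at most $2b^2+V/(\mu^2n)$.

*Proof.* The mean squared distance $a_t$ after step $t$ satisfies $a_t\le(1-2/t)a_{t-1}+2b^2/t+V/(\mu t)^2$. The claim follows by induction. ∎

**Lemma 3.** Suppose $\mathbb E[\alpha\min_{a\in\mathbb R}\|f^*-a\mathbf 1\|^2]\ge\kappa K$. Put $\bar\phi=\frac1K\sum_l\phi_l$ and $b=\mathbb E[\phi_y-\bar\phi]$. Then
$$\langle b,\theta^*\rangle\ge c,\qquad \|b\|\le C,\qquad \mathbb E\|\phi_y-\bar\phi\|^2\le Cd.$$
Hence, for a constant $R$, Step 1 with at least $Cd$ samples gives $\langle\theta_0,\theta^*\rangle\ge1/R$ with probability $0.999$.

*Proof.* Let $j,l$ be independent uniform labels. Put $X=f^*_j-f^*_l$, and let $w$ be the secant slope of $G$ between these scores. Then $\langle b,\theta^*\rangle=\frac12\mathbb E[wX^2]\ge c$ by (1) and (2). The upper bounds follow from the first part of (1). The last claim follows from Chebyshev's inequality. ∎

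**Rescaling.** Given such a $\theta_0$, put $\theta^\dagger=\theta^*/\langle\theta_0,\theta^*\rangle\in\mathcal C$ and replace $G(t)$ by $G(t/\|\theta^\dagger\|)$. Then (1) holds with $\alpha/R$ in place of $\alpha$. For $\theta\in\mathcal C$, write
$$u=\Phi\theta,\qquad\Delta=\Phi(\theta^\dagger-\theta),\qquad\delta=\|\theta^\dagger-\theta\|.$$
Since $\theta^\dagger-\theta\perp\theta_0$, we have $\mathrm{dist}(\theta^\dagger,\mathrm{span}\,\theta)\ge\delta/R$. Since both vectors have norm at least $1$, we have $\|\theta/\|\theta\|-\theta^*\|\le\delta$. For any orthogonal projection $P=P(u)$, the drift of $g=\Phi^\top Pe_y$ is
$$\Gamma:=\langle\theta^\dagger-\theta,\mathbb Eg\rangle=\tfrac1K\,\mathbb E\langle P\Delta,G(u+\Delta)\rangle. \tag{3}$$

## B Proofs for Lemma 1 and Propositions 1–3

**Lemma 1.** Let $u=\Phi\theta$. A top-$k$ set of $u$ maximizes $\sum_{l\in S}G(u_l)$ over $|S|=k$. The excess error is therefore at most $\mathbb E\|G(f^*)-G(u)\|_1/K\le C\|\theta-\theta^*\|$.

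For any ranking, summing the conditional excess errors over $k$ gives
$$\sum_k\mathrm{excess}_k=\sum_{\text{inverted pairs }\{j,l\}}|q_j-q_l|. \tag{4}$$
In the Gaussian case, put $X=f^*_j-f^*_l$ and $X'=u_j-u_l$. By (1), $\mathbb E[K|q_j-q_l|\mid X,X']$ lies between $c|X|e^{-C|X|}$ and $C|X|e^{C|X|}$. Integrating over the double wedge $XX'<0$ gives $\Theta(\|\theta-\theta^*\|^2)$. Summing over pairs proves the claim. ∎

**Proposition 1.** Take a unit $v\perp\theta^*$ and put $\xi=\Phi v$. Fix $\beta\in[1,2]$ and let
$$B=\sum_y\big(\sigma(\beta f^*)_y-1/K\big)\nabla\psi(f^*,y).$$
Choose $\rho=\frac12\mathbb I[\langle\xi,B\rangle>0]$. The derivative of the risk at $\theta^*$ along $v$ is then $-\frac12\mathbb E\langle\xi,B\rangle_+$. This is negative unless $B=0$ almost surely.

Suppose $B=0$ almost surely for every rational $\beta\in[1,2]$. The functions $\beta\mapsto e^{\beta f^*_y}$ are linearly independent, so all the gradients $\nabla\psi(\cdot,y)$ agree almost everywhere. This contradicts the hypothesis. ∎

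**Proposition 2.** The minimizer is the normalized empirical version of the vector $b$ in Lemma 3. With $v,\xi$ as above,
$$|\langle b,v\rangle|\le\int_0^2\mathbb E|\langle\xi,\partial_\beta\sigma(\beta f^*)\rangle|\,d\beta\le C/\sqrt K,$$
because each coordinate of $\partial_\beta\sigma(\beta f^*)$ has $L^2$ norm $O(1/K)$. Lemma 3 and Chebyshev's inequality finish the proof. ∎

**Proposition 3.** Let $t=\mathrm{dist}(\theta^*,\mathrm{span}\,\theta)$, and condition on $W$ and $u=\Phi\theta$. The coordinates of $f^*$ are then independent, with variances $t^2v_l$, where $\mathbb Ev_l\ge4\kappa$ and $\mathbb Ev_l^2\le C$.

The projection $\Pi$ onto $\{F(u):F\in\mathcal F\}$ is fixed by the conditioning, and $\sum_l\Pi_{ll}^2\le M$. Hence
$$\mathbb E\|(I-\Pi)f^*\|^2\ge t^2\,\mathbb E\sum_l(1-\Pi_{ll})v_l\ge t^2(4\kappa K-C\sqrt{MK}).$$
Take $M=cK$ and use $\alpha\ge1/2$. ∎

## C Proof for Theorem 1

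We tilt the noise so that most of the evidence for $\theta^*$ takes the form of a divergence-free vector field. Differences of a loss are nearly orthogonal to such fields.

**Step 0: conventions.** Put $s=\sin(\delta/2)$ and $a=\cos(\delta/2)$. There are independent $z,\xi\sim N(0,I_K)$ with
$$f:=\Phi\theta^*=az-s\xi,\qquad f':=\Phi\theta'=az+s\xi .$$
Set $\zeta=\delta^{1/4-\eta/2}$. Write $A\lesssim B$ for $A\le C\delta^{-Cc_\eta}B$, with $C$ absolute. We choose $c_\eta$ small enough that every quantity below that is $\lesssim\delta^{\eta/4}$ is $o(1)$. All bounds are uniform in $\psi$.

Let $\Omega$ be the event $\|z\|_\infty,\|\xi\|_\infty\le c_\eta\log(1/\delta)$. For large $N$, $\Pr[\Omega^c]\le\delta^{100}$. The variable $e^{\|z\|_\infty+\|\xi\|_\infty}$ is $\lesssim1$ on $\Omega$, and each of its fixed moments is $\lesssim1$.

**Step 1: the vector fields.** Define
$$q^\circ(z)=\frac{\mathbf 1}{4K}+\frac38\sigma(z)+\frac38\sigma(2z),\qquad b_{ly}=\partial_lq^\circ_l-\partial_lq^\circ_y .$$
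The $b_{ly}$ and their partial derivatives of fixed order are bounded, and $b_{yy}=0$. Fix a smooth even $\chi:\mathbb R\to[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $[-2,2]$. Put $\chi_{ly}=\chi((z_l-z_y)/\zeta)$.

Choose antisymmetric matrices $A^1(z),A^2(z)$ such that, for all $l,y$,
$$e^{z_y}A^1_{ly}+2e^{2z_y}A^2_{ly}=\chi_{ly}b_{ly}.$$
For each pair $\{l,y\}$, these are two equations in two unknowns, with determinant $\pm2e^{z_l+z_y}(e^{z_l}-e^{z_y})$. We take the zero solution where $\chi_{ly}=0$. The solution is smooth, and its derivatives of order $j\le4$ are at most $C\zeta^{-1-j}e^{C\|z\|_\infty}$.

Put $(\mathcal DA)_l=\sum_j(\partial_j-z_j)A_{lj}$, and define
$$V^\beta=\mathcal DA^\beta,\qquad Y_y=\mathcal D(e^{z_y}A^1+e^{2z_y}A^2),\qquad (B_y)_l=(1-\chi_{ly})b_{ly}.$$
Derivatives of order $j\le3$ of $V^\beta$ and $Y_y$ are $\lesssim\zeta^{-2-j}e^{C\|z\|_\infty}$. Also $\mathbb E\|B_y\|^2\le CK\zeta$.

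The operators $\partial_j-z_j$ commute, so antisymmetry gives
$$\operatorname{div}Y_y(z)=\langle z,Y_y(z)\rangle. \tag{5}$$
By the product rule,
$$\sum_{\beta=1,2}e^{\beta z_y}V^\beta-\nabla q^\circ_y=Y_y+B_y-(\partial_lq^\circ_l)_{l\in[K]}.$$
Let $X_y$ be the left side minus its average over $y$. The last term does not depend on $y$, so
$$X_y=Y_y+B_y-\tfrac1K\textstyle\sum_l(Y_l+B_l). \tag{6}$$

**Step 2: the noise rule.** Set
$$q=q^\circ(f)+\sum_{\beta=1,2}\omega_\beta\big(\sigma(\beta f)-\mathbf 1/K\big),\qquad \omega_\beta=s\langle V^\beta(z),\xi\rangle\,\mathbb I[\Omega]\sum_le^{\beta f_l}.$$
Since $|\omega_\beta|\lesssim\delta\zeta^{-2}$, we have $|\omega_\beta|\le1/16$. Thus $q$ arises from a moderate rule with $\beta\in\{1,2\}$ and $\rho\in[1/8,3/8]$. In particular, $q_y\ge1/(8K)$. On $\Omega$, Taylor expansion and $\sum_y\nabla q_y^\circ=0$ give
$$\big|q_y-q_y^\circ(z)-s\langle X_y(z),\xi\rangle\big|\lesssim\delta^2\zeta^{-2}. \tag{7}$$

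**Step 3: clipped loss differences have small mean.** Put $D_y=\psi(f',y)-\psi(f,y)$, and let $\bar D_y$ be $D_y$ clipped to $[-1,1]$. Write $D,\bar D$ for their values at the observed label. We claim that
$$n\,\mathbb E\bar D^2=100\quad\Longrightarrow\quad n\,\mathbb E\bar D=o(1). \tag{8}$$

Let $\tau^2=\max_y\mathbb E\bar D_y^2$. Then $n\tau^2\le800K\lesssim1$. Substitute (6) and (7) into $n\sum_y\mathbb E[q_y\bar D_y]$.

- The event $\Omega^c$ contributes $o(1)$.
- The term $q^\circ_y(z)$ contributes zero, because $\bar D_y$ is odd in $\xi$.
- The remainder in (7) contributes $\lesssim\sqrt n\,\delta^2\zeta^{-2}\le\delta^{3/8}$.
- By Cauchy–Schwarz, the fields $B_l$ contribute $\lesssim\delta\sqrt{n\zeta}\le\delta^{\eta/4}$.

It remains to bound $n\delta\,\mathbb E[\langle Y,\xi\rangle\bar D_y;\Omega]$ for each $Y=Y_l$ and each $y$. Put $F=\psi(\cdot,y)$ and $\Lambda=\delta^{-1/2}$.

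We first replace $F$ by a bounded function. The path $z\cos(i\delta)+\xi\sin(i\delta)$, for $0\le i\le N$, joins $z$ to $\xi$. Each of its steps has the law of $(f,f')$. Since $\Pr[|D_y|>1]\le\tau^2$, telescoping gives
$$\Pr[|F(z)-F(\xi)|>\Lambda]\le N\tau^2+N^2\tau^2/\Lambda^2\le C\tau^2/\delta .$$
By independence, some constant $F_0$ satisfies $\Pr[|F(z)-F_0|>\Lambda]\le C\tau^2/\delta$. Let $\tilde F$ be $F-F_0$ clipped to $[-\Lambda,\Lambda]$, and put $\tilde D=\tilde F(f')-\tilde F(f)$.

If $|D_y|\le1$, then $|\bar D_y-\tilde D|\le|\bar D_y|$, and the difference vanishes unless an endpoint was clipped. If $|D_y|>1$, the difference is at most $2\Lambda$. Therefore
$$\mathbb E|\bar D_y-\tilde D|\le\tau\sqrt{C\tau^2/\delta}+2\Lambda\tau^2\le C\tau^2\delta^{-1/2}.$$
Replacing $\bar D_y$ by $\tilde D$ thus costs $\lesssim\delta^{1/2}\zeta^{-2}=\delta^\eta$. After this, dropping the restriction to $\Omega$ costs $\lesssim\delta^{40}$.

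By symmetry, $\mathbb E[\langle Y,\xi\rangle\tilde D]=2\,\mathbb E[J(\delta/2)\tilde F(f')]$, where
$$J(t)=\mathbb E_{\xi'}\big\langle Y(f'\cos t-\xi'\sin t),\ f'\sin t+\xi'\cos t\big\rangle$$
and $\xi'$ is a standard Gaussian vector independent of $f'$. The function $J$ is odd. By (5),
$$J'(0)=\langle Y(f'),f'\rangle-\operatorname{div}Y(f')=0.$$
Taylor's theorem now gives $\mathbb E|J(\delta/2)|\lesssim\delta^3\zeta^{-5}$. The last contribution is therefore $\lesssim n\delta^4\zeta^{-5}\Lambda\le\delta^{7\eta/2}$. This proves (8).

**Step 4: from means to probabilities.** Now let $D_i$ denote the value of $D$ on sample $i$, and put $S^2=\sum_iD_i^2$. Condition on all the triples $(z_i,\{\xi_i,-\xi_i\},y_i)$. Then $D_i=\epsilon_i|D_i|$, where the $\epsilon_i$ are independent signs with means $t_i$. We use a fair sign when $D_i=0$.

By (7) and $q_y\ge1/(8K)$, we have $|t_i|\le\delta^{1/3}$ on $\Omega$. All $n$ samples lie in $\Omega$ with probability $1-o(1)$. We claim that, with probability at least $0.95$,
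$$\max_i|t_i|\le\delta^{1/3}\qquad\text{and}\qquad\sum_it_i|D_i|\le S/100. \tag{9}$$

Suppose first that $n\Pr[D\ne0]\le100$. The expected number of nonzero terms is then at most $100$, so (9) follows from the Markov and Cauchy–Schwarz inequalities.

Otherwise, rescale $\psi$ so that $n\mathbb E\bar D^2=100$. By (8), the sum $\sum_it_i|\bar D_i|$ has mean $o(1)$. Its variance is at most $100\delta^{2/3}+n\delta^{100}$. The expected number of indices with $|D_i|>1$ is at most $100$, so undoing the clipping changes the sum by $o(S)$ with probability $1-o(1)$. Finally, Chebyshev's inequality gives $S^2\ge\sum_i\bar D_i^2\ge50$ with probability at least $0.96$. This proves (9).

Assume (9) holds. If $S=0$, then $\sum_iD_i=0$. If $S>0$, put $W=\sum_i(\epsilon_i-t_i)|D_i|$. Its conditional variance is $v=(1-o(1))S^2$, and $\mathbb EW^4\le3v^2$. By Hölder's inequality,
$$\mathbb EW_-=\tfrac12\mathbb E|W|\ge\sqrt{v/12}\ge0.28\sqrt v .$$
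Cauchy–Schwarz then gives $\Pr[W\le-0.02\sqrt v]\ge0.26^2$. On that event, $\sum_iD_i\le0$. Since $0.95\cdot0.26^2>1/20$, the theorem follows. ∎

## D Proof for Theorem 2

Diversity, applied to constant functions and some $\theta\perp\theta^*$, gives the hypothesis of Lemma 3. Condition on the success of Step 1 and use the notation of (3).

**The projection keeps the signal.** Let $\mathcal F$ be spanned by the identity function and the piecewise polynomials that define $P$. Its dimension is $O(\sqrt{\log3K})$ in Step 2 and $O(m)=O(L)$ in Step 3. Diversity therefore gives
$$\frac{\kappa K\delta^2}{R^2}\le\mathbb E[\alpha\|P\Delta\|^2]+2\sum_l\mathbb E[\Delta_l^2;\,|u_l|\ge T].$$
The last sum is at most $CK\delta^2/T$. Choosing $T$ large, we obtain
$$\mathbb E[\alpha\|P\Delta\|^2]\ge cK\delta^2, \tag{10}$$
where $c$ does not depend on the order or the cell length.

**Step 2 of the algorithm.** Let $h_1$ be the cell length. Draw a uniform label $j$, and then a uniform label $l$ from its group. Take $l=j$ if $j$ has no group. Given $\Phi$, both labels are uniform.

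Put $X=\Delta_j-\Delta_l$, and let $w$ be the secant slope of $G$ between $u_j+\Delta_j$ and $u_l+\Delta_l$. Then $\mathbb E[X^2\mid\Phi]=2\|P\Delta\|^2/K$. By (1), (2), (3) and (10),
$$\Gamma=\tfrac12\mathbb E[wX(X+u_j-u_l)]\ge\tfrac14\mathbb E[w(X^2-h_1^2)]\ge c\delta^2-Ch_1^2 .$$
Also $\mathbb E\|g\|^2\le\mathbb E[G(u_j+\Delta_j)\|\phi_j-\phi_l\|^2]\le Cd$. Lemma 2 and Markov's inequality give $\|\theta_1-\theta^\dagger\|\le\max(r,\varepsilon)$ with probability $0.999$. If $r\le\varepsilon$, we are done.

**Step 3 of the algorithm.** The feasible set now contains $\theta^\dagger$, and $\delta\le2r$ throughout it. Assume $h\le1/2$.

Fix a cell with left endpoint $t_0$ and group $I$. Put $w=G'(t_0)$, so that $c\alpha/Z\le w\le CZ$. Let $Q$ be the Taylor polynomial of $G$ at $t_0$ of degree $m-1$. By (1), for $l\in I$,
$$G(u_l+\Delta_l)=Q(u_l)+w(\Delta_l+E_l),\qquad|E_l|\le\frac C{m!}+C|\Delta_l|(h+|\Delta_l|)e^{2|\Delta_l|}.$$
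The projection annihilates $Q(u)$. This group therefore contributes
$$w\langle(P\Delta)_I,\Delta_I+E_I\rangle\ge\tfrac w2\big(\|(P\Delta)_I\|^2-\|E_I\|^2\big)$$
to the inner product in (3). Sum over the groups and apply (2) and (10):
$$\Gamma\ge c\delta^2-C\big(m!^{-2}+h^2\delta^2+\delta^4\big).$$
For small $h$ and $r$, this is at least $c\delta^2/2-C/m!^2$.

Every label with $Pe_y\ne0$ has $q_y\le CZe^{2\|\Delta\|_\infty}/K$. Since $\delta\le2r$,
$$\mathbb E\|g\|^2\le C\,\mathbb E\big[Ze^{2\|\Delta\|_\infty}\|\Phi\|_F^2/K\big]\le Cd .$$
Lemma 2 gives a final distance of at most $\varepsilon$ with probability $0.999$. A union bound over the three steps gives the stated confidence. Each iteration needs only least-squares fits and a projection onto an intersection of at most two balls in a hyperplane. ∎

## E Proof for Theorem 3

Write $p=p_K$. Conditioning on all but one of the $U_i$ shows that
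$$p(\lambda t)\le\lambda p(t)\qquad\text{for }\lambda\ge1. \tag{11}$$

### E.1 Upper Bound

**A pilot estimate.** Lemma 3 applies with $\kappa=1/4$. Run SGD on $\mathcal C$ with the following $P$: it projects onto $e_1-e_2$ if $|u_1-u_2|\le h_1$, and it is zero otherwise.

Given such a value of $u_1-u_2$, the moment bounds for $Z$ and the scores still hold. The variable $\Delta_1-\Delta_2$ has conditional variance at least $2\delta^2/R^2$. The calculation for Step 2 in Appendix D gives
$$\Gamma\ge(h_1/K)(c\delta^2-Ch_1^2),\qquad \mathbb E\|g\|^2\le Cd.$$
By Lemma 2, $\mathrm{poly}(K)\,d$ samples give a unit vector within $r=c/K$ of $\theta^*$, with probability $0.999$. Rename it $\theta_0$, rescale accordingly, and take $\mathcal C=\{\theta_0+x:x\perp\theta_0,\ \|x\|\le2r\}$.

**A divided difference.** Fix a small constant $h\le1/4$ and a number $t\le1$. Let $A$ be the event
$$|u_1|\le h,\qquad\max_l|u_l-u_1|\le h,\qquad\prod_{l\ge2}|u_l-u_1|\le t\,h^{K-1}.$$
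This set has volume $(2h)^Kp(t)$, so $e^{-CK}p(t)\le\Pr[A]\le p(t)$.

Let $\nu$ be the unit vector with $\nu_l\propto1/\prod_{j\ne l}(u_l-u_j)$. Use $P=\nu\nu^\top$ on $A$, and $P=0$ elsewhere. Put $w=G'(0)$. On $A$, the mean value theorem for divided differences and (1) give
$$|\langle\nu,G(u)\rangle|\le t\,h^{K-1}\frac{C\,2^{K}w}{(K-1)!}\le\frac{Cwt}{K!}.$$

Condition on $u\in A$. Write $\theta^\dagger-\theta=a\theta+v$ with $v\perp\theta$. Then $|a|\le2r\delta$ and $\delta/2\le\|v\|\le\delta$. Moreover $\Delta=au+\|v\|\xi$, where $\xi$ is standard Gaussian. So $\langle x,\Delta\rangle$ has $L^4$ norm at most $C\delta\|x\|$ for any fixed $x$, and $X=\langle\nu,\Delta\rangle$ has variance at least $\delta^2/4$.

Expand $G(u+\Delta)$ to first order in $\Delta$, and expand $G'(u)$ in a power series at $0$. This gives $\langle\nu,G(u+\Delta)\rangle=w(X+E)$, where
$$|E|\le\frac{Ct}{K!}+\sum_{j\ge1}\frac{2^j}{j!}\Big|\sum_l\nu_lu_l^j\Delta_l\Big|+C\sum_l\Delta_l^2e^{2|\Delta_l|}.$$
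The conditional $L^4$ norm of $E$ is at most $C(t/K!+h\delta+K\delta^2)$. Use $X(X+E)\ge(X^2-E^2)/2$ and (2). For small $h$ and $Kr$, we obtain
$$\Gamma\ge e^{-CK}p(t)\,\delta^2-Cp(t)\,(t/K!)^2,\qquad\mathbb E\|g\|^2\le\mathbb E[\|\Phi^\top\nu\|^2;A]\le(d+K)\,p(t).$$
Take $t=\min(1,e^{-C'K}K!\,\varepsilon)$ with $C'$ large. Lemma 2 and (11) give the upper bound.

### E.2 Lower Bound

Let $\bar q(f)=\int_1^2\sigma(\beta f)\,d\beta$. Fix a unit $\theta_0$, and let $\mathbb P_0$ be the law with labels drawn from $\bar q(\Phi\theta_0)$. For each unit $\theta$ within $\delta=100\varepsilon$ of $\theta_0$, we construct a moderate rule whose law $\mathbb P_\theta$ is close to $\mathbb P_0$.

**Matching the label law.** Put $f=\Phi\theta$. Let $b(\beta)\propto((\beta-1)(2-\beta))^{K-1}$ be a probability density on $[1,2]$. Cauchy's estimate gives $|b^{(j)}|\le C^Kj!$. Define
$$b_j(\beta)=e^{-\beta f_j}\prod_{l\ne j}\Big(1+\frac{\partial_\beta}{f_l-f_j}\Big)b(\beta),\qquad\Pi_j=\prod_{l\ne j}\min(1,|f_l-f_j|).$$
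The density $b$ vanishes to order $K-1$ at both endpoints. Integration by parts therefore gives
$$\int_1^2e^{\beta f_y}b_j\,d\beta=\prod_{l\ne j}\Big(1-\frac{f_y-f_j}{f_l-f_j}\Big)\int_1^2e^{\beta(f_y-f_j)}b\,d\beta=\mathbb I[y=j].$$
Put $x=\bar q(\Phi\theta_0)-\bar q(f)$ and
$$\omega(\beta)=1+\Big(\sum_le^{\beta f_l}\Big)\sum_jx_jb_j(\beta).$$
Then $\int_1^2\sigma(\beta f)\,\omega(\beta)\,d\beta=\bar q(\Phi\theta_0)$. Summing the coordinates shows that $\int_1^2\omega=1$.

Write $f-\Phi\theta_0=a f+a'\xi$, where $a^2+a'^2\le\delta^2$ and $\xi$ is an independent standard Gaussian vector. Put $H=e^{\|f\|_1+\|\xi\|_1}$. Then $\|f-\Phi\theta_0\|_\infty\le\delta H$ and $\|x\|_1\le C\delta H$. Consequently
$$|\omega-1|\le\frac{tH^5}{\min_j\Pi_j},\qquad t:=C^KK!\,\delta .$$

Take $\rho=0$. If $\min_j\Pi_j\ge tH^5$, draw $\beta$ from the density $\omega$; the two label laws then agree exactly. Otherwise, draw $\beta$ uniformly; the conditional KL divergence is then at most $2\delta^2H^2$. Hence
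$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le2\delta^2\sum_j\mathbb E\big[H^{12}\min(1,t^2/\Pi_j^2)\big].$$

**Bounding the divergence.** Fix $f_j$. For $l\ne j$, the fractional part of $|f_l-f_j|$ is at most $\min(1,|f_l-f_j|)$. Under the Gaussian measure weighted by $e^{12|f_l|}$, this fractional part has density at most $C$ on $[0,1)$, uniformly in $f_j$. By (11), each expectation above is therefore at most
$$C^K\,\mathbb E\min\Big(1,\frac{t^2}{(U_1\cdots U_{K-1})^2}\Big)=C^K\int_0^1p(t/\sqrt s)\,ds\le2C^Kp(t).$$
Applying (11) again gives $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le e^{CK}\varepsilon^2p(K!\,\varepsilon)$.

**Fano's inequality.** The ball of radius $32\varepsilon$ in $\theta_0^\perp$ contains at least $8^{d-1}$ points that are $4\varepsilon$-separated. Lift them to the unit sphere along $\theta_0$. They remain separated and lie within $\delta$ of $\theta_0$. By Fano's inequality, success with probability $0.99$ requires $n\max_\theta\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\ge cd$. This is the lower bound.

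### E.3 The Oracle and the Three Regimes

For $\beta=1$ and $\rho=0$, the KL divergence between unit parameters at distance $\delta$ is at most $C\delta^2$, by the first bound in (1). The same packing shows that the oracle needs $cd/\varepsilon^2$ samples.

For the converse, the oracle runs SGD on the unit ball with
$$g=\Phi^\top\big(e_y-(1-\rho)\sigma(\beta\Phi\theta)-\rho\mathbf 1/K\big).$$
Here $\mathbb E\|g\|^2\le Cd$. With $\Delta=\Phi(\theta^*-\theta)$ and $\sigma^t=\sigma(\beta(\Phi\theta+t\Delta))$, the drift is
$$\mathbb E\Big[\frac{(1-\rho)\beta}2\int_0^1\sum_{j,l}\sigma^t_j\sigma^t_l(\Delta_j-\Delta_l)^2\,dt\Big].$$
The variables $1/(K\sigma^t_j)$ have bounded moments, so (2) shows that the drift is at least $c\|\theta-\theta^*\|^2$. Lemma 2 gives $O(d/\varepsilon^2)$ samples.

Part (a) follows from the formula $p(t)=t\sum_{j=0}^{K-2}\log^j(1/t)/j!$, valid for $t\le1$.

For (b), we have $K!=\varepsilon^{-\gamma+o(1)}$ and $e^{CK}=\varepsilon^{-o(1)}$. For each fixed $a\in(0,1)$, Markov's inequality gives
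$$\min(1,t)\le p(t)\le\min(1,\,t^{1-a}a^{-K}).$$
Let $\varepsilon\to0$ and then $a\to0$.

Part (c) follows from Theorem 2, Proposition 3 and the oracle's lower bound. ∎
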